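# ELEMENTARY CONVERGENCE PROOFS FOR DUAL BARRIER-PROJECTION METHODS IN LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

The dual barrier-projection methods of Evtushenko and Zhadan are examined. Near a non-degenerate pair of solutions, an affine change of variables puts the stable method and its Euler version in diagonal form. Their local convergence theorem follows without linearization. A short proof is also given of their global estimate for small steps, for problems with a unique, possibly degenerate, dual solution and a constraint matrix whose columns sum to zero.

## INTRODUCTION

Interior point methods with variable scaling go back to Dikin [2]. Evtushenko and Zhadan obtained a family of such methods by combining a transformation of the space with Tanabe's stable gradient projection method [3]. They treated the primal linear programming problem in [4] and the dual problem in [1]. The main result of [1], Theorem 1, establishes the local convergence of four versions of the dual method at a non-degenerate solution.

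The proof in [1] differentiates an implicitly defined multiplier, forms the Jacobian of the system, and brings it to block triangular form by Frobenius's inversion formula. It then appeals to Lyapunov's theorem on the first approximation and to a separate theorem on discrete processes. We know of no simpler published proof. (Barrier-projection methods were also analysed in [5], which was not available to us for comparison.)

None of these steps is needed. If the residual of the constraints and the slack variables that vanish at the solution are taken as coordinates, then the derivative of each coordinate is exactly a negative multiple of that coordinate. The equation for the residual is already in [1], and the factorization used for the slack variables is familiar from Lotka–Volterra systems [6]. The behaviour of interior point vector fields near vertices was studied in [7]. The observation made here is that the two groups of equations together describe the whole non-linear method.

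Section 1 proves all five parts of Theorem 1 of [1] in this way. Section 2 applies the same argument to Theorem 2 of [1].

Section 3 concerns Theorem 3 of [1], a global estimate for a discrete method when the columns of the constraint matrix sum to zero and the dual solution is unique. The original proof uses a matrix series at a non-degenerate vertex and an argument by contradiction. We replace both by one energy identity, of the kind used for Physarum dynamics [8]. This gives an explicit bound on the step and makes non-degeneracy unnecessary. The Lyapunov function is that of [1]; related estimates in continuous time are given in [9, 10].

The theorems are numbered as in [1], but no result of that paper is used in the proofs. The barrier-Newton method is not considered.

## 1. LOCAL CONVERGENCE OF THE STABLE METHOD

Let $A$ be an $m\times n$ matrix of rank $m<n$, and put $v(u)=c-A^\top u$. The primal and dual problems are

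$$\min\{c^\top x:\ Ax=b,\ x\ge 0\},\tag{1.1}$$

$$\max\{b^\top u:\ u\in U\},\qquad U=\{u\in\mathbb R^m:\ v(u)\ge0\}.\tag{1.2}$$

Throughout, both problems are solvable and $U_0=\{u: v(u)>0\}$ is non-empty. We write $D(v)$ for the diagonal matrix with diagonal $v$, and $\|\cdot\|$ for the Euclidean norm.

The transformation of the space enters the methods only through the diagonal matrix $G(v)$ with entries $\theta^i(v^i)$, $1\le i\le n$. The scalar functions $\theta^i$ are subject to the following requirements.

**Condition 1.** *Each $\theta^i$ is continuous in a neighbourhood of $[0,\infty)$, and its only zero is $0$.*

**Condition 2.** *Each $\theta^i$ is continuously differentiable there, and $\dot\theta^i(0)>0$.*

(The printed Condition 2 of [1] omits the dot, but the derivative is what is used there.) Together the conditions give $\theta^i(s)>0$ for $s>0$.

Fix $\tau>0$ and put

$$z=[u,v],\qquad y(z)=c-A^\top u-v,\qquad \Phi(v)=G(v)+A^\top A.$$

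The stable method is

$$\frac{du}{dt}=b-Ax(z),\qquad \frac{dv}{dt}=-G(v)x(z),\qquad \Phi(v)x(z)=A^\top b-\tau y(z).\tag{1.3}$$

Its Euler version is

$$u_{k+1}=u_k+\alpha_k(b-Ax_k),\qquad v_{k+1}=v_k-\alpha_kG(v_k)x_k,\qquad x_k=x(z_k).\tag{1.4}$$

For admissible starting points one also has the reduced methods

$$\frac{du}{dt}=b-Ax(u),\qquad \Phi(v(u))x(u)=A^\top b,\tag{1.5}$$

$$u_{k+1}=u_k+\alpha_k(b-Ax_k),\qquad x_k=x(u_k).\tag{1.6}$$

Let $x_*$ and $u_*$ be non-degenerate solutions of (1.1) and (1.2), and put $v_*=v(u_*)$, $z_*=[u_*,v_*]$. Non-degeneracy means that, after renumbering the columns, $A=[B\ N]$ with $B$ square and non-singular, and

$$x_*^B>0,\qquad x_*^N=0,\qquad v_*^B=0,\qquad v_*^N>0.$$

Denote by $\eta_*$ and $\eta^*$ the least and the greatest of the positive numbers

$$\tau,\quad \dot\theta^1(0)x_*^1,\quad\dots,\quad\dot\theta^m(0)x_*^m.\tag{1.7}$$

**Theorem 1.** *Suppose that $x_*$ and $u_*$ are non-degenerate and that Conditions 1 and 2 hold. Put $\alpha_*=2/\eta^*$. Then:*

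*(a) $z_*$ is an asymptotically stable equilibrium of (1.3);*

*(b) solutions of (1.3) starting near $z_*$ tend to $z_*$ exponentially, and $x(z(t))\to x_*$;*

*(c) for each constant step $\alpha_k=\alpha\in(0,\alpha_*)$, sequences (1.4) starting sufficiently near $z_*$ tend to $z_*$ at a linear rate, and $x_k\to x_*$;*

*(d) solutions of (1.5) starting in $U$ near $u_*$ stay in $U$ and tend to $u_*$ exponentially, and $x(u(t))\to x_*$;*

*(e) for each constant step $\alpha\in(0,\alpha_*)$, sequences (1.6) starting in $U$ sufficiently near $u_*$ tend to $u_*$ at a linear rate, and $x_k\to x_*$. If $\alpha<\alpha_*/2$, they also stay in $U$.*

**Proof.** We first check that the method is defined near $z_*$. The form

$$w^\top\Phi(v_*)w=\sum_{i>m}\theta^i(v_*^i)(w^i)^2+\|Aw\|^2$$

vanishes only if $w^N=0$ and $Bw^B=0$, that is, only if $w=0$. Hence $x(z)$ is defined and continuously differentiable near $z_*$. Since $G(v_*)x_*=0$, $Ax_*=b$ and $y(z_*)=0$, we have $x(z_*)=x_*$, and $z_*$ is an equilibrium.

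Now take as coordinates

$$\xi=\xi(z)=[\,y(z),\,v^B\,]\in\mathbb R^{n+m}.$$

This affine map is invertible: $\xi$ determines $u$ through $B^\top u=c^B-y^B-v^B$, and then $v=c-A^\top u-y$. As $\xi(z_*)=0$, the quantity $\|\xi(z)\|$ is a norm of $z-z_*$.

Write $\theta^i(s)=s\,h^i(s)$, where $h^i$ is continuous and $h^i(0)=\dot\theta^i(0)$. By (1.3),

$$\frac{dy}{dt}=\Phi(v)x(z)-A^\top b=-\tau y,\qquad 
\frac{dv^i}{dt}=-h^i(v^i)x^i(z)\,v^i,\quad 1\le i\le m.$$

Euler's scheme commutes with affine changes of variables. So (1.3) and (1.4) are, exactly,

$$\frac{d\xi}{dt}=-\Lambda(z)\xi,\qquad \xi_{k+1}=[I-\alpha_k\Lambda(z_k)]\,\xi_k,\tag{1.8}$$

where $\Lambda(z)$ is a continuous diagonal matrix whose diagonal entries at $z_*$ are the numbers (1.7).

Choose $0<l<\eta_*$ and $L>\eta^*$. When a step $\alpha<2/\eta^*$ is given, choose $L<2/\alpha$. Take $r>0$ so small that on the ball $\|\xi\|\le r$ the function $x(z)$ is continuously differentiable, $v^N>0$, and all diagonal entries of $\Lambda(z)$ lie in $[l,L]$. On this ball (1.8) gives

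$$\frac{d}{dt}\|\xi\|^2\le-2l\|\xi\|^2,\qquad \|\xi_{k+1}\|\le q\|\xi_k\|,\qquad q=\max\{|1-\alpha l|,\,|1-\alpha L|\}<1.$$

Thus neither process can leave the ball if $\|\xi_0\|<r$. Both are therefore defined for all $t\ge0$ and $k\ge0$, and

$$\|\xi(t)\|\le e^{-lt}\|\xi_0\|,\qquad \|\xi_k\|\le q^k\|\xi_0\|.$$

Together with the continuity of $x(z)$, this proves (a), (b) and (c).

By (1.8), a coordinate that is initially zero remains zero. In particular, if $v_0=v(u_0)$, then $y$ stays zero, and (1.3), (1.4) become (1.5), (1.6). This gives the convergence in (d) and (e). Finally, the coordinates keep their signs in continuous time, and also in discrete time if $\alpha L<1$, which can be arranged when $\alpha<1/\eta^*$. Since $v^N>0$ on the ball, in these cases a path starting in $U$ stays in $U$. □

The same estimate covers variable steps in any compact subinterval of $(0,\alpha_*)$. For $\alpha=2/(\eta_*+\eta^*)$, the ratio $q$ can be made arbitrarily close to the value $(\eta^*-\eta_*)/(\eta^*+\eta_*)$ indicated in [1].

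The bound $\alpha_*$ in (c) is sharp. If $\alpha\eta^*>2$, then near $z_*$ each step multiplies one coordinate of $\xi$ by a factor whose modulus exceeds a constant greater than one, so $z_*$ is unstable.

## 2. THE METHOD IN THE SPACE OF SLACK VARIABLES

Let the rows of the $(n-m)\times n$ matrix $P$ form a basis of the null-space of $A$, and let $A\bar x=b$. The second method of [1] is

$$\frac{dv}{dt}=-G(v)x(v),\qquad x(v)=\bar x-P^\top\pi(v),\tag{2.1}$$

where the multiplier $\pi(v)$ is found from

$$PG(v)P^\top\pi(v)=PG(v)\bar x+\tau P(c-v).\tag{2.2}$$

**Theorem 2.** *Under the assumptions of Theorem 1, $v_*$ is an asymptotically stable equilibrium of (2.1), and solutions starting near it tend to it exponentially. For each constant step $\alpha\in(0,2/\eta^*)$, the process $v_{k+1}=v_k-\alpha G(v_k)x(v_k)$ converges locally to $v_*$ at a linear rate.*

**Proof.** If $w=P^\top\pi$ and $w^\top G(v_*)w=0$, then $w^N=0$ and $Aw=0$, so $w=0$ and $\pi=0$. Hence $x(v)$ is defined and continuously differentiable near $v_*$. Write $\bar x-x_*=P^\top\pi_*$. Since $G(v_*)x_*=0$ and $P(c-v_*)=0$, the vector $\pi_*$ solves (2.2) at $v_*$. Thus $x(v_*)=x_*$.

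The affine map $\xi=[P(v-c),\,v^B]\in\mathbb R^n$ vanishes at $v_*$. It is invertible, because $Pw=0$ and $w^B=0$ imply $w=A^\top u$ with $B^\top u=0$, and so $w=0$. By (2.2), $P\,dv/dt=-\tau P(v-c)$. The equations for $v^B$ factor as before. We again obtain (1.8), with the same numbers (1.7), and the estimates following (1.8) apply unchanged. □

## 3. GLOBAL CONVERGENCE

In this section, for $u\in U_0$, we put

$$p(u)=[AD^{-1}(v(u))A^\top]^{-1}b,\qquad x(u)=D^{-1}(v(u))A^\top p(u),\qquad \mu(u)=\max_i x^i(u),$$

and study the process

$$u_{k+1}=u_k+\alpha_kp(u_k),\qquad u_0\in U_0.\tag{3.1}$$

As in [1], we assume that $A\bar e=0$, where $\bar e=[1,\dots,1]^\top$, and that (1.2) has a unique solution $u_*$. This solution may be degenerate. Let $x_*$ be any solution of (1.1).

The sum $\bar e^\top v(u)$ is the constant $C=c^\top\bar e>0$, so $U$ is a bounded polytope. Uniqueness of $u_*$ implies $b\ne0$, and hence $u_*\notin U_0$. By duality,

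$$g(u):=b^\top(u_*-u)=x_*^\top v(u).$$

Let $v_*=v(u_*)$ and $J=\{i:v_*^i>0\}$. For points $u\in U$ at which $v=v(u)$ has $v^i>0$ for all $i\in J$, define

$$F(u)=\sum_{i\in J}v_*^i\ln\frac{v_*^i}{v^i}
=\sum_{i\in J}\Big(v_*^i\ln\frac{v_*^i}{v^i}-v_*^i+v^i\Big)+\sum_{i\notin J}v^i .\tag{3.2}$$

Every term on the right is non-negative, and all of them vanish only at $u_*$. Let $Q$ be the set of such points with $F(u)\le F(u_0)$. On $Q$ each term is at most $F(u_0)$, so

$$v_*\le Mv(u),\qquad M=\exp\Big(1+F(u_0)\big/\min_{i\in J}v_*^i\Big).\tag{3.3}$$

The rate of convergence is expressed through

$$K=\inf\{g(u)/F(u):\ u\in Q,\ u\ne u_*\}.$$

The next bound is that of Lemma 3 in [1], without the non-degeneracy assumption. Its proof splits off the optimal vertex, a device used by Weed [11] for the entropic penalty.

**Lemma 1.** *Let $\Delta$ be the least value of $g$ at the vertices of $U$ adjacent to $u_*$. Then*

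$$K\ge\Delta\,\frac{1-\exp[-F(u_0)/C]}{F(u_0)}>0.$$

**Proof.** The number $\Delta>0$ is also the least value of $g$ over all vertices other than $u_*$. Indeed, a vertex attaining the latter minimum is not optimal, so it has a neighbour with smaller $g$, and this neighbour must be $u_*$.

Write $u\in Q$ as a convex combination of vertices in which $u_*$ has weight $1-\beta$. Then $g(u)\ge\beta\Delta$ and $v(u)\ge(1-\beta)v_*$. The second inequality gives $F(u)\le-C\ln(1-\beta)$ when $\beta<1$. In every case, therefore,

$$g(u)\ge\Delta\,(1-e^{-F(u)/C}).$$

It remains to note that $(1-e^{-s/C})/s$ decreases for $s>0$ and that $F(u)\le F(u_0)$. □

**Theorem 3.** *Suppose that $A\bar e=0$ and that (1.2) has a unique solution. Then $\mu(u)>0$ on $U_0$. Given $u_0\in U_0$, put $\gamma(u_0)=1/(2M+1)$, with $M$ from (3.3). If the steps of (3.1) satisfy $0<\alpha_k\le\gamma(u_0)/\mu(u_k)$, then all $u_k$ lie in $U_0\cap Q$, and*

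$$F(u_{k+1})\le(1-0.5\,\alpha_kK)F(u_k),\qquad k\ge0.\tag{3.4}$$

*In particular, this holds for $\alpha_k=\gamma/\mu(u_k)$ with $0<\gamma\le\gamma(u_0)$.*

**Proof.** Fix $u\in U_0$ and omit it from the notation. By definition, $Ax=b$ and $D(v)x=A^\top p$. Hence $v^\top x=\bar e^\top A^\top p=0$, and

$$v_*^\top x=(v_*-v)^\top x=(u-u_*)^\top Ax=-g.\tag{3.5}$$

Also $x^\top D(v)(x-x_*)=p^\top A(x-x_*)=0$. Since $x_*\ge0$, this gives

$$\sum_i v^i(x^i)^2=\sum_i v^ix_*^i\,x^i\le\mu\,v^\top x_*=\mu g.\tag{3.6}$$

The left-hand side is positive because $Ax=b\neq0$. Therefore $\mu>0$.

Now let $u\in U_0\cap Q$, $\gamma_0=\gamma(u_0)$ and $0<\alpha\le\gamma_0/\mu$. The point $u_+=u+\alpha p$ has slack variables $v^i(1-\alpha x^i)>0$, so it lies in $U_0$. For every $s\le\gamma_0$,

$$-\ln(1-s)\le\frac{s}{1-s}\le s+\frac{s^2}{1-\gamma_0}.$$

Taking $s=\alpha x^i$ and using (3.3), (3.5) and (3.6), we obtain

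$$F(u_+)-F(u)=-\sum_{i\in J}v_*^i\ln(1-\alpha x^i)\le-\alpha g+\frac{\alpha^2M\mu g}{1-\gamma_0}\le-\alpha g\Big(1-\frac{\gamma_0M}{1-\gamma_0}\Big)=-\frac{\alpha g}{2}.\tag{3.7}$$

Thus $u_+\in Q$. Since $g(u)\ge KF(u)$, induction on $k$ gives (3.4). □

To deduce convergence at a linear rate, the steps must be bounded below. For this purpose alone we use a theorem of Stewart [12]: if $A$ has full row rank, the matrices $WA^\top(AWA^\top)^{-1}$ are bounded uniformly over all diagonal $W$ with positive diagonal. It shows that $\bar\mu=\sup_{U_0}\mu$ is finite.

Consequently, the steps $\alpha_k=\gamma/\mu(u_k)$ are at least $\gamma/\bar\mu$, and any constant step $0<\alpha\le\gamma(u_0)/\bar\mu$ is also allowed in Theorem 3. With either choice, $F(u_k)$ tends to zero geometrically, by (3.4) and Lemma 1. So does $g(u_k)$, since (3.7) gives $g(u_k)\le2F(u_k)/\alpha_k$. The decomposition in the proof of Lemma 1 gives $\|u_k-u_*\|\le g(u_k)\operatorname{diam}(U)/\Delta$, so $u_k$ tends to $u_*$ geometrically as well.
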